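# EXACT ALGORITHMIC EQUIVALENCE WITHOUT ANALYTICITY: FROM GLOBAL EXISTENCE ON THE LINE TO LOCAL FAILURE IN THE PLANE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For a fixed objective, a nonlinear change of coordinates can turn a finite mirror-descent step into a Euclidean gradient step on the same objective. The known existence theorem is local, restricts the step size, and assumes analytic data. We ask whether the equivalence survives without analyticity, and find that the answer depends on the dimension.

In one dimension, an exact $C^1$ coordinate map exists globally for every objective with locally Lipschitz derivative and every step size at which mirror descent is defined. This includes nonconvex objectives and chaotic iterations. Under mild uniform bounds, the map is unique and the equation residual controls its error.

In every higher dimension, the existence theorem is false for $C^\infty$ data. There are smooth, strongly convex problems, arbitrarily close to the Euclidean quadratic problem, with no exact $C^1$ coordinate map near the minimizer at any step size in $(0,1)$. As a consequence, the operator that sends an analytic problem to its exact coordinate map is discontinuous from $C^\infty$ to $C^1$.

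## 1 INTRODUCTION

Mirror descent with regularizer $R$, objective $f$, and step size $\eta$ iterates the map
$$m(x)=(\nabla R)^{-1}\big(\nabla R(x)-\eta\nabla f(x)\big).$$
Let $x=q(u)$ be a change of coordinates, with inverse $p$. Gradient descent on $f\circ q$ reproduces this iteration precisely when
$$Dp(x)^T\big[p(x)-p(m(x))\big]=\eta\nabla f(x).\tag{1}$$
We call a $C^1$ diffeomorphism $p$ satisfying (1) an *exact map*.

Reparameterizations of mirror flow were studied by Amid & Warmuth (2020) and Li et al. (2022), and Ghai et al. (2022) used them to match finite steps approximately. Anonymous (2026) studied equation (1) and proposed learning its solution as a function of $(R,f)$. Theorem 2 of that paper gives a unique normalized analytic solution near a stationary point $x_0$. It assumes that $R$ and $f$ are analytic, that $\nabla^2f(x_0)=c\nabla^2R(x_0)$, and that $0<\eta c<1$.

Optimization problems are rarely specified up to analyticity, and approximation theorems for neural operators concern continuous operators (Kovachki et al., 2023). This leads to our question: does exact equivalence come from the two algorithms, or from the analyticity of the data?

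Neighboring results suggest that analyticity is only a convenience. Poincaré's linearization theorem for contractions remains true for smooth maps (Sternberg, 1957). Finite smoothness also suffices to realize a compatible vector field as the gradient of a given function in some Riemannian metric (Brooks & Maas, 2022). For a quadratic objective, Wang & Garg (2026, Theorem 5) rewrite mirror descent as gradient descent without using analyticity, although on a different objective.

Section 2 shows that in one dimension analyticity can be dropped, together with locality and the step-size restriction. Section 3 shows that in higher dimensions it cannot be replaced by smoothness. Section 4 discusses what remains open. Appendix A contains the formal statements and proofs.

## 2 SCALAR EQUIVALENCE

### 2.1 The exact map solves a scaling problem

We work in the dual variable $y=R'(x)$ and set
$$\ell(y)=\eta f'(x),\qquad h(y)=1/R''(x),\qquad W(y)=dp/dy.$$
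A mirror step sends $y$ to $y-\ell(y)$. Let $J_y$ be the segment between these two points, and let
$$\mathcal KW(y)=\int_0^1W\big(y-t\ell(y)\big)\,dt$$
be the mean of $W$ over it. Wherever $\ell\ne0$, equation (1) is equivalent to
$$W\,\mathcal KW=h.\tag{2}$$
This is a dual form of the integral equation solved numerically in Anonymous (2026, Appendix B.1.2). Continuous equivalence corresponds to $W^2=h$.

Equations of this type occur in matrix and kernel scaling (Nowosad, 1966; Karlin & Nirenberg, 1967; Sinkhorn & Knopp, 1967). Our kernel is one-sided, may live on a noncompact interval, and collapses to a point mass at each stationary point. We therefore treat it directly.

### 2.2 Existence, uniqueness, and stability

Theorem 1 shows that (2) has a positive continuous solution on any interval that mirror descent maps into itself. It needs only $R\in C^2$, $R''>0$, and a locally Lipschitz $f'$.

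For example, $R=x\log x$ and $f=\frac12(x-1)^2$ give the Ricker map $m(x)=xe^{\eta(1-x)}$. At every step size, including the chaotic ones, this map is gradient descent on the same objective in a global $C^1$ coordinate.

Suppose also that $|f''|\le LR''$ and that $R''$ changes by a bounded factor within each step. Then the solution is unique, and a damped scaling iteration computes it at a geometric rate. Moreover, every candidate $\widehat W$ with small residual satisfies
$$\big\|\log(\widehat W/W)\big\|_\infty\le C\,\big\|\log(\widehat W\,\mathcal K\widehat W/h)\big\|_\infty .$$
A uniformly small equation residual therefore certifies the map, with no reference solution needed.

## 3 EQUIVALENCE IN HIGHER DIMENSIONS

### 3.1 Why smooth problems can have no exact map

Let $d\ge2$, and consider smooth pairs $(R,f)$ in which both functions agree with $\frac12|x|^2$ to infinite order at the origin. For $0<\eta<1$, these pairs satisfy every hypothesis of the analytic theorem except analyticity. Theorem 4 shows that a Baire-generic such pair has no exact map near the origin for any $\eta\in(0,1)$.

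No Taylor coefficient detects this failure, since the identity solves (1) to infinite order. The dynamics alone do not detect it either, since Sternberg's theorem conjugates $m$ smoothly to $x\mapsto(1-\eta)x$. The situation resembles the smooth equation without solutions of Lewy (1957), from which we also borrow the use of Baire category.

The mechanism is a loss of derivatives. Once $p$ is known on a ball, (1) determines it one mirror step farther out through a Hamilton–Jacobi equation. If the objective is slightly anisotropic, this continuation loses one derivative. A bump in $R$ of width $\varepsilon$ is then amplified by $\varepsilon^{-1}$ per step. Every neighborhood of the minimizer has room for arbitrarily many steps, so no finite number of derivatives of the data controls the map.

### 3.2 The solution operator is discontinuous

The failure also affects analytic problems. By Corollary 5, there are polynomial pairs that satisfy the analytic theorem and converge to the Euclidean pair with all derivatives, while their exact maps do not converge to the identity in $C^1$ on any ball.

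## 4 DISCUSSION AND CONCLUSION

Exact finite-step equivalence is global and stable on the line. In the plane it can be destroyed by an arbitrarily small smooth perturbation. Extending scalar operator learning to coupled problems therefore requires restrictions on the problem family that go beyond bounds on finitely many derivatives.

Our genericity statement concerns pairs that are Euclidean to infinite order at the minimizer. It does not decide the question for a prescribed regularizer such as entropy. We also leave open whether Gevrey regularity restores existence.

## A MATHEMATICAL FOUNDATIONS

We prove the scalar result first and the higher-dimensional result second. The two arguments are independent.

### A.1 SCALAR EQUIVALENCE

Let $X$ be an interval and $D=R'(X)$. Call an exact map *normalized* if it is increasing and $p'=\sqrt{R''}$ at the stationary points of $f$. By continuity in (2), the second condition is automatic unless $f$ is constant on a subinterval, where (1) says nothing. Normalized exact maps, up to additive constants, correspond to positive continuous solutions of (2) on $D$.

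For a positive function $\widehat W$, define the residual $\mathcal F(\widehat W)=\log(\widehat W\,\mathcal K\widehat W/h)$.

**Theorem 1** (Global scalar equivalence at every step size). *Let $R\in C^2(X)$ with $R''>0$, let $f'$ be locally Lipschitz, and let $\eta>0$ be such that the mirror step maps $X$ into $X$.*

*(a) There is a normalized exact map on all of $X$.*

*(b) Suppose that $\ell$ is $\beta$-Lipschitz and that $\max_{J_y}h\le\kappa\min_{J_y}h$ for all $y\in D$. Then the positive continuous solution $W$ of (2) is unique. There is a constant $C=C(\beta,\kappa)$ such that $C^{-1}\le p'/\sqrt{R''}\le C$ and*
$$\|\log(\widehat W/W)\|_\infty\le C\|\mathcal F(\widehat W)\|_\infty$$
*for every positive continuous $\widehat W$ with $\|\mathcal F(\widehat W)\|_\infty\le1$. The iteration*
$$W_0=\sqrt h,\qquad W_{j+1}=\big(W_j\,h/\mathcal KW_j\big)^{1/2}$$
*satisfies $\|\log(W_j/W)\|_\infty\le C(1-1/C)^j$.*

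The hypotheses of (b) always hold when $X$ is compact. If $|f''|\le LR''$, one may take $\beta=\eta L$. The iteration is the analogue of symmetric matrix scaling (Knight et al., 2014).

#### A.1.1 Two estimates for averages over a step

**Lemma 2** (A priori bound). *If $W>0$ is a continuous solution of (2) and $\ell$ is $\beta$-Lipschitz on $J_y$, then*
$$\mathcal KW(y)\le2\big((1+\beta)\max\nolimits_{J_y}h\big)^{1/2}.$$

*Proof.* On $\{\ell=0\}$ we have $W=\sqrt h$, so assume $\ell(y)\neq0$. Consider the maximal closed dyadic subintervals $I$ of $J_y$ with $\min_I|\ell|\ge|I|$. They have disjoint interiors and cover $J_y\setminus\{\ell=0\}$.

Either $I=J_y$, or the parent of $I$ contains a point where $|\ell|<2|I|$. In both cases $\max_I|\ell|\le2(1+\beta)|I|$.

Suppose $\ell>0$ on $I=[a,b]$; the other sign is symmetric. For $z\in I$ we have $z-\ell(z)\le a$, so (2) gives $W(z)\int_a^zW\le h(z)\ell(z)$. Integrating over $I$,
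$$\frac12\Big(\int_IW\Big)^2\le2(1+\beta)|I|^2\max_{J_y}h.$$
Take square roots, sum over $I$, and add the contribution of $\{\ell=0\}$. □

Under the hypotheses of Theorem 1(b), the lemma bounds $W=h/\mathcal KW$ from below. Inserting that bound into $\mathcal KW$ gives an upper bound. Together,
$$C_0^{-1}\sqrt h\le W\le C_0\sqrt h,\qquad C_0=2\kappa\sqrt{1+\beta}.\tag{3}$$

Call $\mathcal A$ a *$\Gamma$-average* if $\mathcal A\varphi(y)$ integrates $\varphi$ against a probability measure on $J_y$ that dominates $\Gamma^{-1}$ times the uniform one. The next lemma uses the overlap idea behind the zero–two law (Ornstein & Sucheston, 1970).

**Lemma 3** (Two-step contraction). *Let $\mathcal A,\mathcal B$ be $\Gamma$-averages, let $\ell$ be $\beta$-Lipschitz on $J_y$, and set $\delta=1/(20(1+\beta)\Gamma^2)$. Then*
$$\tfrac14\big|(I-\mathcal A)(I-\mathcal B)\varphi(y)\big|\le(1-\delta)\sup_{z\in J_y}\sup_{J_z}|\varphi|.$$

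*Proof.* If $\ell(y)=0$, the left side vanishes. Otherwise, by symmetry, let $J_y=[y,y+l]$, and put $\theta=1/(4(1+\beta))$.

For $z\in[y,y+\theta l]$, the segment $J_z$ contains the middle half of $J_y$ and has length at most $5l/4$. On that middle half, the measures representing $\mathcal A\mathcal B$ and $\mathcal A$ at $y$ therefore both have density at least $4\theta/(5\Gamma^2l)$. They share mass $2\delta$. Hence the measure representing $I+\mathcal A\mathcal B-\mathcal A-\mathcal B$ has total variation at most $4-4\delta$. □

With $\mathcal N=(I-\mathcal A)/2$, we have the identity
$$\varphi=\mathcal N^2\varphi+\tfrac12(I+\mathcal N)(I+\mathcal A)\varphi.\tag{4}$$
If $\ell$ is globally $\beta$-Lipschitz, then $\|\mathcal N\|\le1$ and $\|\mathcal N^2\|\le1-\delta$ in the supremum norm. Thus $I+\mathcal A=2(I-\mathcal N)$ is invertible by a Neumann series, and its inverse has norm at most $1/\delta$.

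#### A.1.2 Proof of Theorem 1

**Stability and uniqueness.** If $\widehat W=We^\varphi$, then
$$\log\frac{\mathcal K\widehat W}{\mathcal KW}=\mathcal A\varphi,\qquad \mathcal A\chi=\int_0^1\frac{\mathcal K(We^{t\varphi}\chi)}{\mathcal K(We^{t\varphi})}\,dt.\tag{5}$$
Here $\mathcal A$ is a $\Gamma$-average whenever $W$ and $\widehat W$ each vary by a factor of at most $\Gamma$ on every $J_y$.

Assume the hypotheses of (b). Let $W,\widehat W$ be any positive continuous functions with residuals bounded by $M$. Each solves (2) for a right side within a factor $e^M$ of $h$. By (3), with $\kappa e^{2M}$ in place of $\kappa$, both are comparable to $\sqrt h$. Since $\mathcal F(\widehat W)-\mathcal F(W)=(I+\mathcal A)\varphi$, we obtain
$$\|\log(\widehat W/W)\|_\infty\le C(\beta,\kappa,M)\,\|\mathcal F(\widehat W)-\mathcal F(W)\|_\infty.\tag{6}$$
This proves uniqueness and the residual bound. The bound on $p'/\sqrt{R''}=W/\sqrt h$ is (3).

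**Existence under the hypotheses of (b).** The map $\varphi\mapsto\mathcal F(\sqrt h\,e^\varphi)$ is a $C^1$ self-map of the space of bounded continuous functions on $D$. Its derivative at every point has the form $I+\mathcal A$ and is invertible, so its range is open. By (6), its range is closed. The range is therefore the whole space, and it contains zero.

**The iteration.** Set $\varphi_j=\log(W_j/W)$. By (5), $\varphi_{j+1}=\frac12(I-\mathcal A_j)\varphi_j$. The norms $\|\varphi_j\|_\infty$ do not increase, so all the $\mathcal A_j$ are $\Gamma$-averages for one $\Gamma(\beta,\kappa)$. Lemma 3 gives $\|\varphi_{j+2}\|_\infty\le(1-\delta)\|\varphi_j\|_\infty$.

**Existence in general.** Exhaust $D$ by compact intervals $D_n$. On $D_n$, replace $y-\ell(y)$ by its projection onto $D_n$. The preceding argument gives a solution $W^{(n)}$ of the modified equation.

On each compact subset of $D$, the modification is eventually inactive. Lemma 2 then bounds $W^{(n)}$ from below, and hence from above, locally uniformly in $n$. Pass to a subsequence that converges weak-$*$ on compact intervals.

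Where $\ell\ne0$, the values $W^{(n)}=h/\mathcal KW^{(n)}$ converge pointwise. Where $\ell=0$, they equal $\sqrt h$. By bounded convergence, the pointwise limit $W$ solves (2). It is locally bounded above and away from zero, and (2) makes it continuous on $\{\ell\ne0\}$.

Finally, let $\ell(y_0)=0$ and $\varphi=\log(W/\sqrt{h(y_0)})$. Comparing $W$ with a constant in (5) gives $(I+\mathcal A)\varphi=\log(h/h(y_0))$, where $\mathcal A$ is a $\Gamma$-average near $y_0$. The segments $J_y$ shrink to $y_0$ as $y\to y_0$. Hence (4) and Lemma 3 give
$$\limsup_{y\to y_0}|\varphi(y)|\le(1-\delta)\limsup_{y\to y_0}|\varphi(y)|.$$
Thus $W$ is continuous at $y_0$. □

**The class $C^1$ cannot be replaced by $C^2$.** Take $R=f=x\log x-x$ and $\eta=4$. Then $h=e^y$, and $J_y$ joins $y$ to $-3y$. If $W$ were differentiable at zero, we would have $W\,\mathcal KW=W(0)^2+o(y)$, contradicting (2).

### A.2 EQUIVALENCE IN HIGHER DIMENSIONS

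Write $B_t=\{|x|<t\}$ and $\lambda=1-\eta$. Let $\mathcal E$ be the set of pairs $(R,f)$ on $\mathbb R^d$ for which both $R-\frac12|x|^2$ and $f-\frac12|x|^2$

- are smooth and supported in $\overline{B_1}$,
- vanish to infinite order at zero, and
- have Hessians of norm less than $1/2$.

With the $C^\infty$ topology, $\mathcal E$ is an open subset of an affine Fréchet space, and so is a Baire space.

**Theorem 4** (Smooth problems without exact coordinates). *Let $d\ge2$. For every pair in a dense $G_\delta$ subset of $\mathcal E$ and every $\eta\in(0,1)$, no $C^1$ diffeomorphism satisfies (1) on a neighborhood of zero.*

**Corollary 5** (Discontinuity on analytic problems). *Let $d\ge2$ and $\eta,t\in(0,1)$. Every $C^\infty(\overline{B_1})$ neighborhood of $(\frac12|x|^2,\frac12|x|^2)$ contains a polynomial pair with $\nabla f(0)=0$ and $\nabla^2f(0)=\nabla^2R(0)=I$ that has no exact map on $B_t$ with*
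$$p(0)=0,\qquad Dp(0)=I,\qquad \sup_{B_t}\|Dp-I\|\le\tfrac14.$$

We first show that the problems with exact maps lie in countably many closed sets. We then construct a perturbation showing that each of these sets has empty interior.

#### A.2.1 Rigidity at the minimizer

Call $p:B_t\to\mathbb R^d$ *admissible* if $\operatorname{Lip}(p-\mathrm{id})\le1/4$, if $p(x)=x+o(|x|)$, and if (1) holds almost everywhere on $B_t\cap m^{-1}(B_t)$.

For a pair in $\mathcal E$, linearizing (1) at zero shows that every exact map has $Dp(0)$ orthogonal. Composing $p$ with a Euclidean isometry preserves (1). Every exact map therefore yields an admissible map on some ball.

An admissible map turns each chord by at most $\arcsin(1/4)<\pi/8$. Whenever $|m(x)-\lambda x|/|x|$ is small enough, it follows that
$$p(x),\quad p(m(x)),\quad p(x)-p(m(x))\quad\text{make angles less than }\pi/8\text{ with }x.\tag{7}$$
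We also use the elementary inequality
$$|\nabla\gamma(u)|\le\frac2s\sup_{|u'-u|\le s}|\gamma(u')|+s\operatorname{Lip}(\nabla\gamma).\tag{8}$$

**Lemma 6** (Admissible maps are close to the identity). *Suppose that on $B_t$ the map $m$ is Lipschitz and*
$$\big|f(x)-\tfrac12|x|^2\big|\le\mu|x|^4,\qquad|m(x)-\lambda x|\le\mu|x|^3.$$
*Then every admissible $p$ on $B_t$ satisfies $|p(x)-x|\le C|x|^2$ on $B_c$, where $c$ and $C$ depend only on $\eta,t,\mu$, and $\operatorname{Lip}m$. If $\mu=0$, then $p=\mathrm{id}$ near zero.*

*Proof.* On a small ball, put $g=\eta f\circ p^{-1}$ and $T=p\circ m\circ p^{-1}$. Equation (1) says that $\nabla g=\mathrm{id}-T$ almost everywhere, so $g\in C^{1,1}$. The hypotheses give
$$g(Tu)=\lambda^2g(u)+O(\mu|u|^4).$$
The ratio $2g(u)/|u|^2$ is bounded below by a positive constant and tends to $\eta$ at zero.

Suppose its maximum over $0<|u|\le s$ is $\sigma>\eta$, attained at $u$. Then $\nabla g(u)=\nu u$ with $\nu\ge\sigma$. By (7), $0<\nu<1$. Thus $Tu=(1-\nu)u$ lies in the same ball, and $g(Tu)\le(1-\sigma)^2g(u)$. Hence $\lambda^2\le(1-\sigma)^2+C\mu s^2$, which gives $\sigma-\eta\le C\mu s^2$.

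At a minimum $\sigma<\eta$ we have instead $0<\nu\le\sigma$ and $g(Tu)\ge(1-\sigma)^2g(u)$. This gives $\eta-\sigma\le C\mu s^2$. Therefore
$$g(u)=\tfrac\eta2|u|^2+O(\mu|u|^4).$$

By (8) with $s=|u|^2$, we have $Tu=\lambda u+O(|u|^2)$. Consequently $p(\lambda x)-\lambda p(x)=O(|x|^2)$. Since $\lambda^{-j}p(\lambda^jx)\to x$, telescoping gives the bound. When $\mu=0$, we have $g=\frac\eta2|u|^2$ exactly, and all the errors vanish. □

For $n\ge2$, let $\mathcal E_n\subset\mathcal E$ consist of the pairs that, for some $\eta\in[1/n,1-1/n]$, have an admissible map on $B_{1/n}$ with $|p(x)-x|\le n|x|^2$. By Lemma 6, every pair with a local exact map for some $\eta\in(0,1)$ lies in some $\mathcal E_n$.

Each $\mathcal E_n$ is closed. Given a convergent sequence of pairs, pass to a subsequence along which the step sizes converge, the maps converge uniformly, and their derivatives converge weak-$*$. Equation (1) is linear in $Dp$, so it passes to the limit, as do the two bounds on $p$.

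It remains to show that $\mathcal E_n$ has empty interior.

#### A.2.2 A Hamilton–Jacobi equation for one step

Let $p$ be admissible, and work on a ball that $m$ maps diffeomorphically into itself. Put $P=p\circ m$. On the image of $P$, define $G$ and $\phi$ by
$$G\circ P=\eta f,\qquad\phi\circ P=\eta f-\tfrac12|p-P|^2.$$
By (1), $\nabla(\phi\circ P)=DP^T(p-P)$ almost everywhere. Hence $\phi$ is locally $C^{1,1}$, and
$$p=P+\nabla\phi\circ P,\qquad\phi+\tfrac12|\nabla\phi|^2=G.\tag{9}$$

Wherever $G$ is smooth, the integral curves of $V=\nabla\phi$ satisfy the characteristic equation
$$\ddot v+\dot v=\nabla G(v).\tag{10}$$
Indeed, $(DV)V=\nabla G-V$ almost everywhere. Since $V$ is Lipschitz, its mollifications $V_\sigma$ satisfy $(DV_\sigma)V\to\nabla G-V$ locally uniformly. Integrating along the curve gives (10).

#### A.2.3 The perturbation

Fix $n$ and a nonempty open set $\mathcal U\subset\mathcal E$. A function that vanishes to infinite order at zero is a $C^\infty$ limit of functions that vanish near zero. So $\mathcal U$ contains a pair with $R=f=\frac12|x|^2$ on some ball $B_{2t_*}$, where $2t_*<1/n$. Choose $N\ge5$ so that $\mathcal U$ contains every element of $\mathcal E$ sufficiently $C^N$-close to this pair.

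Choose a point $x_*$ with nonzero coordinates and $|x_*|=n^{-N-1}t_*$, and write
$$\Omega_t=\{|x_*|/n<|x|<t\}.$$
Let $\chi\in C_c^\infty(B_{2t_*}\setminus\{0\})$ equal one on $\Omega_{t_*}$. Let $b\in C_c^\infty(B_1)$ satisfy $b\ge0$ and $b(0)>0$. Add $\frac\tau2\chi(x)x_1^2$ to $f$, and add to $R$ the bump
$$\rho(x)=A\,b\Big(\frac{x-x_*}\varepsilon\Big),\qquad A=\varepsilon^{N+1/2}.$$
For small $\tau,\varepsilon>0$, the new pair lies in $\mathcal U$. On $\Omega_{t_*}$, the Euclidean step $m_0=\mathrm{id}-\eta\nabla f$ is the linear map
$$\Lambda=\operatorname{diag}(\lambda-\eta\tau,\lambda,\dots,\lambda).$$

Define the radii
$$t_-=\lambda^{1/3}|x_*|,\qquad t_j=\lambda^{-j-1/(j+2)}|x_*|\quad(0\le j\le N).$$
They satisfy $\lambda t_0<t_-$, $\lambda t_{j+1}<t_j$, and $t_N<t_*$. Fix $\tau$ so small that, for all $\eta\in[1/n,1-1/n]$, the map $m_0$ is $C^1$-close to $\lambda\,\mathrm{id}$ on $B_{t_*}$ and $|\Lambda^{-N}x_*|<t_N$.

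**Standing assumption.** Suppose that the perturbed pair lies in $\mathcal E_n$ along a sequence $\varepsilon\to0$. Let $p$ and $\eta$ be the corresponding admissible maps and step sizes. We may assume that the step sizes converge. All constants below are independent of $\varepsilon$, $\eta$, and $p$. We will reach a contradiction.

**The map is the identity on $B_{t_-}$.** On this ball $m=m_0$, so the identity also solves (1). Moreover, $|m_0(x)|\le\lambda'|x|$ for some $\lambda'<1$. By Lemma 6, $p=\mathrm{id}$ on some $B_t$.

Put $t'=\min(t/\lambda',t_-)$. On $B_{t'}$ both solutions have $P=m_0$, and so they have the same smooth $G$. Their fields $\nabla\phi$ agree near zero.

For the identity, $\nabla\phi$ pulls back under $m_0$ to $(Dm_0)^{-1}(x-m_0(x))$. The inner product of this field with $x$ is at least $c|x|^2$. Its integral curves starting near zero therefore fill $B_{t'}$. Uniqueness for (10) shows that the two fields agree on $m_0(B_{t'})$. By (9), $p=\mathrm{id}$ on $B_{t'}$. Finitely many repetitions reach $B_{t_-}$.

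**Notation for scales.** Write $F=\mathcal O(a)$ if $F$ is smooth and $|\partial^\alpha F|\le C_\alpha\,a\,\varepsilon^{-|\alpha|}$ for every $\alpha$. The ordinary symbol $O$ refers only to size.

If $F=\mathcal O(a)$ and $w=\mathcal O(a')$ with $a'=o(\varepsilon)$, then on a slightly smaller domain
$$F\circ(\mathrm{id}+w)=F+\mathcal O(aa'/\varepsilon),\qquad(\mathrm{id}+w)^{-1}=\mathrm{id}-w+\mathcal O(a'^2/\varepsilon).\tag{11}$$
Both follow from Taylor's formula after rescaling space by $\varepsilon$.

Set $r=p-\mathrm{id}$ and $k=P-m_0$. Both vanish on $B_{t_-}$. Since $m+\nabla\rho\circ m=m_0+\nabla\rho$, on $B_{t_*}$ we have
$$k=(m-m_0)+r\circ m,\qquad m-m_0=\nabla\rho-\nabla\rho\circ\Lambda+\mathcal O(A^2\varepsilon^{-3}).\tag{12}$$

Finally, let $Y=\Lambda^{-1}-I$ and $\partial_Y=Yx\cdot\nabla$, and define
$$\mathcal IF(x)=\int_0^\infty e^{-s}F(e^{-sY}x)\,ds,\qquad\mathcal Sk=\mathcal I(Yx\cdot k),\qquad\mathcal Tk=\Lambda^{-1}(k-\nabla\mathcal Sk).$$
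The operator $\mathcal I$ inverts $1+\partial_Y$ and commutes with composition by $\Lambda$. It preserves Lipschitz bounds and the classes $\mathcal O(a)$ on the sets $B_t$ and $\Lambda B_t$.

#### A.2.4 Continuing the map by one step

The first part of the next lemma says that small perturbations continue almost linearly. The second limits how large they can become.

**Lemma 7** (One-step estimates). *Let $t_-<t'<t\le t_*$, with $t-t'$ bounded below, and suppose that $k=\mathcal O(a)$ on $B_t$.*

*(i) If $a\le\varepsilon^{5/2}$, then $r=\mathcal Tk+\mathcal O(a^2\varepsilon^{-3})$ on $B_{t'}$.*

*(ii) If $a\le\varepsilon^{3/2}$, then $|\nabla\mathcal Sk|\le C\varepsilon^{3/4}$ on $B_{t'}$.*

*Proof.* We decrease $t$ slightly a finite number of times, keeping it above $t'$.

**The perturbed equation.** On $\Lambda\Omega_t$, put
$$\psi=\phi-\tfrac12v\cdot Yv,\qquad E=G-\tfrac12v\cdot(Y+Y^2)v.$$
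Both vanish on $\Lambda\Omega_{t_-}$, and we extend them by zero to $\Lambda B_t$.

On $\Omega_t$ we have $P=\Lambda+k$ and $\eta f=\frac12x\cdot(I-\Lambda)x$. By (11),
$$E\circ\Lambda=-Yx\cdot k+\mathcal O(a^2/\varepsilon).$$
In particular, $E=\mathcal O(a)$. Equation (9) becomes
$$\psi+\partial_Y\psi+\tfrac12|\nabla\psi|^2=E,\qquad r=\Lambda^{-1}k+\nabla\psi\circ(\Lambda+k).\tag{13}$$
Applying $\mathcal I$ to the first equation gives
$$\psi\circ\Lambda=-\mathcal Sk-\tfrac12\big(\mathcal I|\nabla\psi|^2\big)\circ\Lambda+\mathcal O(a^2/\varepsilon).\tag{14}$$

**Part (i).** Start the integral curves of $\nabla\phi$ at the points $z$ of an ellipsoid $\Lambda\partial B_\sigma\subset\Lambda\Omega_{t_-}$. Write them as $v=e^{sY}z+w(s,z)$. By (10),
$$\ddot w+\dot w-(Y+Y^2)w=\nabla E(e^{sY}z+w),\qquad w(0,z)=\dot w(0,z)=0.$$
The relevant times are bounded, so Gronwall's inequality gives $|w|+|\dot w|\le Ca/\varepsilon$.

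We claim that $|\partial_z^\alpha(w,\dot w)|\le C_\alpha a\varepsilon^{-1-|\alpha|}$, and argue by induction on $|\alpha|$. In the differentiated equation, the coefficient $D^2E$ of $\partial_z^\alpha w$ is bounded.

Every other term on the right is $D^{i+1}E$ applied to $i$ derivatives of $e^{sY}z$ or lower derivatives of $w$, whose orders sum to $|\alpha|$. Such a derivative of order $l$ is $O(\varepsilon^{1-l})$. The term is therefore $O(a\varepsilon^{-1-|\alpha|})$, and Gronwall's inequality proves the claim. The equation then controls the derivatives in $s$, so $(w,\dot w)=\mathcal O(a/\varepsilon)$.

Regard $w$ and $\dot w$ as functions of the point $e^{sY}z$, extended inward by zero. Since $a/\varepsilon=o(\varepsilon)$, (11) gives
$$\nabla\psi=(\dot w-Yw)\circ(\mathrm{id}+w)^{-1}=\mathcal O(a/\varepsilon).$$
Now (14) reads $\psi\circ\Lambda=-\mathcal Sk+\mathcal O(a^2\varepsilon^{-2})$. Differentiate this, substitute into the formula for $r$ in (13), and use (11).

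**Part (ii).** Write the first equation of (13) as
$$\psi+\tfrac12(Yv+\nabla\phi)\cdot\nabla\psi=E.$$
By (7) and the smallness of $\tau$, the field $Yv+\nabla\phi$ points outward on $\Lambda\partial B_t$. The transport term is thus nonnegative at a positive maximum of $\psi$ on $\Lambda\overline{B_t}$, and nonpositive at a negative minimum. Hence
$$|\psi|\le\sup|E|\le C\varepsilon^{3/2}.$$

The field $\nabla\phi=p\circ P^{-1}-\mathrm{id}$ is Lipschitz uniformly in $\varepsilon$. Inequality (8) with $s=\varepsilon^{3/4}$ gives $|\nabla\psi|\le C\varepsilon^{3/4}$. So $\psi$, $|\nabla\psi|^2$, and $\mathcal I|\nabla\psi|^2$ are all $C\varepsilon^{3/4}$-Lipschitz. The remainder in (14) has gradient $O(\varepsilon)$, and (ii) follows. □

#### A.2.5 Growth of the linearized solution

The linear equation corresponding to (12) and Lemma 7(i) is
$$k^0=\nabla\rho-\nabla\rho\circ\Lambda+(\mathcal Tk^0)\circ\Lambda.\tag{15}$$
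Define fields $\omega_j$ and functions $S_j=\mathcal S\omega_j$ by
$$\omega_0=\nabla\rho,\qquad\omega_1=\Lambda^{-2}\nabla\mathcal I\rho-\Lambda^{-1}\nabla\rho,\qquad\omega_{j+1}=\Lambda^{-2}(\omega_j-\nabla S_j)\quad(j\ge1).$$
Using $S_0=\rho-\mathcal I\rho$, direct substitution shows that (15) is solved by
$$k^0=\sum_{j\ge0}\Lambda^j\,\omega_j\circ\Lambda^j,\qquad\text{with}\qquad\mathcal Sk^0=\sum_{j\ge0}S_j\circ\Lambda^j.\tag{16}$$
All $\omega_j$ and $S_j$ vanish for $|x|<|x_*|-\varepsilon$. On $B_{t_j}$, only the terms of index at most $j$ contribute.

**Lemma 8** (One derivative is lost per step). *On bounded sets, $\omega_0,\omega_1=\mathcal O(A/\varepsilon)$ and $S_0,S_1=\mathcal O(A)$, while $\omega_j,S_j=\mathcal O(A\varepsilon^{1-j})$ for $j\ge2$. On every fixed neighborhood of $x_*$,*
$$\sup|\nabla S_N|\ge c\,\varepsilon^{1/2}$$
*for some $c>0$ and all sufficiently small $\varepsilon$ in the sequence.*

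*Proof.* **Upper bounds.** An orbit of $e^{sY}$ spends time $O(\varepsilon)$ within distance $\varepsilon$ of $x_*$. If $F=\mathcal O(a)$ is supported there, it follows that $\mathcal IF=\mathcal O(a\varepsilon)$. This gives the bounds for $j=0,1$. The recursion gives the others.

**The leading term.** Let $Z=\Lambda^{-2}Y$ and $\partial_Z=Zx\cdot\nabla$. This derivative commutes with $\mathcal I$. For $j\ge1$,
$$S_{j+1}=-\mathcal I\partial_ZS_j+\mathcal I(Zx\cdot\omega_j)=-\mathcal I\partial_ZS_j+\mathcal O(A\varepsilon^{1-j}),$$
where the case $j=1$ again uses the support of $\rho$.

The matrix $\Lambda$ has exactly two distinct eigenvalues, both positive. Hence $\Lambda^{-1}=c_1I+c_2\Lambda^{-2}$ with $c_1,c_2>0$, and
$$S_1=(\mathcal I^2-c_2\mathcal I)\partial_Z\rho-c_1S_0.$$
Since $\mathcal I\partial_ZS_0=\mathcal O(A)$ and $A\varepsilon^{2-N}=\varepsilon^{5/2}$, iteration gives
$$S_N=(-1)^{N-1}(\mathcal I^{N+1}-c_2\mathcal I^N)\partial_Z^N\rho+\mathcal O(\varepsilon^{5/2}).$$

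**Nonvanishing.** We have
$$\mathcal I^{j+1}F(x)=\int_0^\infty e^{-\sigma}\frac{\sigma^j}{j!}F(e^{-\sigma Y}x)\,d\sigma.$$
Fix $s>0$ and $\zeta\in\mathbb R^d$. Take $x=e^{sY}(x_*+\varepsilon\zeta)$, and substitute $\sigma=s-\varepsilon\nu$. Only bounded $\nu$ contribute, and for these
$$e^{-\sigma Y}x=x_*+\varepsilon(\zeta+\nu Yx_*)+O(\varepsilon^2).$$
With $\bar b(\zeta)=\int_{\mathbb R}b(\zeta+\nu Yx_*)\,d\nu$, we obtain
$$\partial_ZS_N(x)=(-1)^{N-1}\varepsilon^{1/2}\,\frac{e^{-s}s^{N-1}}{N!}\,(s-c_2N)\,(Zx_*\cdot\nabla)^{N+1}\bar b(\zeta)+O(\varepsilon^{3/2}).$$

The vectors $Yx_*$ and $Zx_*$ are linearly independent. This is where $d\ge2$ and $\tau>0$ are used. The restriction of $\bar b$ to the line $\mathbb R\,Zx_*$ is therefore compactly supported and nonzero. Its derivative of order $N+1$ is nonzero at some $\zeta$.

Choose such a $\zeta$ and an arbitrarily small $s\in(0,c_2N)$ for the limiting step size. By continuity, the leading coefficient stays away from zero for nearby step sizes. □

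#### A.2.6 Proofs of Theorem 4 and Corollary 5

**The exact solution follows the linear one.** Put $a_j=\varepsilon^{N+3/2-\max(j,2)}$. By Lemma 8 and (16), $k^0=\mathcal O(a_j)$ on $B_{t_j}$. We claim that
$$k-k^0=\mathcal O(\varepsilon^{N+2-j})\quad\text{on }B_{t_j},\qquad0\le j\le N.\tag{17}$$

On $B_{t_0}$, both $r\circ m$ and $(\mathcal Tk^0)\circ\Lambda$ vanish, because $\lambda t_0<t_-$. Equations (12) and (15) then give the case $j=0$.

Assume (17) for some $j<N$. Then $k=\mathcal O(a_j)$ on $B_{t_j}$, and $a_j\le\varepsilon^{5/2}$. Since $N\ge5$ and $j\le N-1$,
$$a_j^2\varepsilon^{-3}=\varepsilon^{2N-2\max(j,2)}\le\varepsilon^{N+1-j}.$$
Choose $t'$ strictly between $\lambda t_{j+1}$ and $t_j$. Lemma 7(i) gives
$$r=\mathcal Tk^0+\mathcal O(\varepsilon^{N+1-j})=\mathcal O(a_j/\varepsilon)\quad\text{on }B_{t'}.$$
By (11), $r\circ m=r\circ\Lambda+\mathcal O(a_jA\varepsilon^{-3})$ on $B_{t_{j+1}}$. As $A\le a_j$, subtracting (15) from (12) proves (17) for $j+1$.

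**The contradiction.** On $B_{t_N}$ we now have $k=\mathcal O(\varepsilon^{3/2})$ and $k-k^0=\mathcal O(\varepsilon^2)$. Lemma 7(ii) gives
$$|\nabla\mathcal Sk^0|\le C\varepsilon^{3/4}$$
on a slightly smaller ball, which still contains a fixed neighborhood of $\Lambda^{-N}x_*$. In (16), the terms of $\mathcal Sk^0$ with $j<N$ have gradients $O(\varepsilon^{3/2})$. Hence $|\nabla S_N|\le C\varepsilon^{3/4}$ on a fixed neighborhood of $x_*$. This contradicts Lemma 8.

The standing assumption is therefore false, and $\mathcal U\not\subset\mathcal E_n$. Each $\mathcal E_n$ is closed and nowhere dense. By Baire's theorem, $\mathcal E\setminus\bigcup_n\mathcal E_n$ is a dense $G_\delta$. By Appendix A.2.1, none of its pairs has a local exact map for any $\eta\in(0,1)$. This proves Theorem 4. □

**Proof of Corollary 5.** In the interior of the given neighborhood, choose a pair in $\mathcal E\setminus\bigcup_n\mathcal E_n$. Approximate it in $C^\infty(\overline{B_1})$ by polynomial pairs. After correcting their Taylor coefficients by amounts that tend to zero, we may assume that all these polynomials equal $\frac12|x|^2+O(|x|^5)$.

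Suppose infinitely many of these pairs had exact maps as in the statement. Those maps would be admissible, and Lemma 6 would apply on a common ball with common constants. The compactness argument of Appendix A.2.1 would then place the limiting pair in some $\mathcal E_n$, a contradiction. □
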